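# Locating the Stability Boundary of the (1, λ) Evolution Strategy with Gradient-Proportional Mutations at Degenerate Convex Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yin, Rudolph, and Schwefel analyzed the $(1,\lambda)$ evolution strategy with mutation strength $aH(f_x(x))$ for a small gain $a$. We ask how large a constant gain may be when $H$ is homogeneous of degree one, as a norm is. Let $f$ be convex and twice continuously differentiable, with a unique minimizer at which the Hessian $A$ is nonzero. On the quadratic function with Hessian $A$, moments of the gradient decay below a critical order $\alpha$ and grow above it. For nonsingular $A$, the minimizer is locally attracting whenever $\alpha>0$. We prove that for singular $A$ the boundary lies at $\alpha=1$: the minimizer is locally attracting if $\alpha>1$, and convergence to it has probability zero if $\alpha<1$. If the Hessian is everywhere sufficiently close to such an $A$, the two cases give global convergence and escape to infinity, respectively. The case $\alpha=1$ is left open.

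**Keywords**

Evolution strategy, constant gain, stability, degenerate minimum, heavy tails, Liapunov function.

## 1. Introduction

This work concerns the range of constant gains for which the $(1,\lambda)$ evolution strategy converges. Yin, Rudolph, and Schwefel (1995) took the mutation strength to be $aH(f_x(x))$, where $f_x$ is the gradient of a smooth convex function, and viewed the strategy as a stochastic approximation scheme. Their Theorem 4.1 bounds the mean of a Liapunov function when $a$ is below an unspecified constant. We determine where bounds of that kind must stop, and how much further convergence with probability 1 (w.p.1) extends.

Two kinds of criteria are familiar. The first asks for a decrease of the expected objective value. It underlies the convergence theorems of Rudolph (1994, 1997) and the quality gain analysis of Akimoto, Auger, and Hansen (2020), and near a minimizer it is a second-moment condition. The second asks for a decrease of the expected logarithm of the error. It decides w.p.1 convergence of scale-invariant strategies on the sphere (Bienvenüe & François, 2003; Auger & Hansen, 2006). More recent results treat adaptive step sizes, for example on positive definite quadratics (Morinaga, Fukuchi, Sakuma, & Akimoto, 2021) and near local minima by coupling with quadratic models (Gissler, 2026). For stochastic gradient descent, a logarithmic criterion governs stability on a manifold of minimizers (Chemnitz & Engel, 2024), and multiplicative noise is known to produce power-law tails (Gürbüzbalaban, Şimşekli, & Zhu, 2021).

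We show that neither criterion gives the boundary at a unique convex minimizer with a singular, nonzero Hessian. There the *first* moment decides, whatever the number of flat directions and whatever the higher-order terms. We know of no earlier determination of this boundary.

For an illustration, take $\lambda=2$ and mutation strength $2|f_x|$ in the plane. On $y^2/2$ the strategy converges geometrically to a minimizer. On $y^2/2+s^4$ it converges to the minimizer with probability zero. On $(y^2+\mu s^2)/2$ it diverges geometrically for every sufficiently small $\mu>0$.

The following picture is heuristic and is not used in the proofs. A small slope along a valley keeps the mutation strength from dying out. The steep directions amplify it in occasional bursts, whose sizes have tail index $\alpha$. Each burst displaces the parent symmetrically along the valley. If $\alpha>1$, these displacements average out and the slope prevails. If $\alpha<1$, the motion resembles a symmetric stable process, which is then transient even on a line (compare Molchanov & Ostrovskii, 1969).

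Section 2 sets up the problem and defines $\alpha$. Sections 3 and 4 prove convergence and divergence for functions whose Hessian is nearly constant. Section 5 removes that restriction by localization and works out examples. Section 6 contains closing remarks, and an appendix proves a lemma on the bursts.

## 2. Problem Setup

### 2.1 The Strategy

Fix $\lambda\ge2$ and $a>0$. Let $H:\mathbb R^d\to[0,\infty)$ be continuous, positive away from $0$, and homogeneous of degree one. Homogeneity always refers to positive scalars. Let $z_n(i)$, for $n\geq 0$ and $1\le i\le\lambda$, be independent $N(0,I_d)$ vectors. The strategy is

$$x_{n+1}=x_n+\xi_n,\qquad \xi_n=\sigma_nz_n(i_n),\qquad \sigma_n=aH(g_n),\qquad g_n=f_x(x_n),\tag{1}$$

where $i_n$ is the first index that minimizes $f(x_n+\sigma_nz_n(i))$.

For a single step from $x$ we write $g,\sigma,\xi$, mark the new values by a superscript $+$, and denote expectation by $E_x$. A prime denotes transposition, and $z$ is a standard normal vector. Since the winner is one of $\lambda$ offspring,

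$$E_x\Gamma(\xi)\le\lambda E\,\Gamma(\sigma z)\qquad\text{for every measurable }\Gamma\ge0.\tag{2}$$

### 2.2 A Model Recursion

Fix a positive semidefinite matrix $A\ne0$ with range $Y$ and kernel $S$. We split points as $x=y+s$, and other vectors as $g=g^Y+g^S$.

The *model* started at $g\neq0$ is the strategy (1) applied to $x\mapsto g'x+x'Ax/2$ from $x=0$. Its gradients satisfy $g^+=g+A\xi$, so $g^S$ never changes. Its expectations are denoted by $\bar E_g$.

**LEMMA 2.1:** *For each $p>0$ there are a number $\Lambda(p)$ and a continuous function $h_p$ on $Y$, positive away from $0$ and homogeneous of degree $p$, such that*

$$\bar E_gh_p(g^+)=e^{\Lambda(p)}h_p(g),\qquad g\in Y\setminus\{0\}.\tag{3}$$

*In particular, $\Lambda(p)=\lim_n n^{-1}\log\bar E_g|g_n|^p$ for these $g$. The function $\Lambda(p)/p$ is continuous, strictly increasing, and positive for large $p$.*

**PROOF:** Let $A^{-1}$ be the inverse of $A$ on $Y$. An offspring with gradient $w=g+\sigma Az$ has value $(w'A^{-1}w-g'A^{-1}g)/2$. Hence $g^+$ has on $Y$ the density

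$$k(g,w)=\lambda\,P(X'A^{-1}X>w'A^{-1}w)^{\lambda-1}\varphi_g(w),$$

where $X\sim N(g,\sigma^2A^2)$ has density $\varphi_g$. The function $k$ is continuous and strictly positive, with Gaussian decay in $w$ uniformly for $|g|=1$.

On functions homogeneous of degree $p$, the transition operator is therefore an integral operator on the unit sphere of $Y$ with a continuous, strictly positive kernel. By the theorem of Jentzsch (1912), such an operator has a positive eigenvalue with a strictly positive continuous eigenfunction. This gives (3).

Hölder's inequality shows that $\Lambda$ is convex, hence continuous. For $t>1$, the strict form of Jensen's inequality gives $\bar E_gh_p(g^+)^t>e^{t\Lambda(p)}h_p(g)^t$. Compactness of the sphere and iteration yield $\Lambda(tp)>t\Lambda(p)$. Finally, the probability that $|g^+|\ge2|g|$ is bounded below, so $\Lambda(p)>0$ for large $p$. □

In the terminology of Arnold (1984), $\Lambda$ is a moment Liapunov exponent. Define

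$$\alpha=\sup\{p>0:\Lambda(p)<0\},\qquad \sup\emptyset=0.$$

Then $\Lambda<0$ on $(0,\alpha)$ and $\Lambda>0$ on $(\alpha,\infty)$. If $\alpha>0$, then $\Lambda(\alpha)=0$.

**REMARK:** If $\alpha>0$, the strategy converges geometrically w.p.1 to a minimizer of $x'Ax/2$, even for singular $A$. Indeed, $E|g_n|^p$ and $E|\xi_n|^p$ decay geometrically for $0<p<\alpha$.

### 2.3 An Assumption

The following condition is in force from now on.

**(B)** The function $f$ is convex and twice continuously differentiable. It has a unique minimizer, which we take to be $0$, and $f(0)=0$.

By convexity, $|f_x(x)|\ge\delta^{-1}\min_{|w|=\delta}f(w)$ whenever $|x|\ge\delta$. Thus, along any sequence of points,

$$f_x(x)\to0\quad\text{implies}\quad x\to0.\tag{4}$$

Let $\mathcal C_\varepsilon$ be the class of functions satisfying (B) and $|f_{xx}(x)-A|\le\varepsilon$ for all $x$. We always take $\varepsilon\le\min(1,b/2)$, where $b$ is the smallest positive eigenvalue of $A$. The class is invariant under $f\mapsto t^{-2}f(t\,\cdot)$, which divides iterates and gradients by $t$.

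The letters $K$ and $c$ stand for positive constants that may change from line to line. They may depend on $A,H,a,\lambda$ and the exponents chosen, but not on $f$, $x$, or $\varepsilon$. Terms written $o(1)$ tend to zero with $\varepsilon$, uniformly in $f\in\mathcal C_\varepsilon$ and $x$. From $|g-Ax|\le\varepsilon|x|$ we get

$$|g^S|\le\varepsilon|x|,\qquad |x|\le K(|g^Y|+|s|).\tag{5}$$

**LEMMA 2.2:** *Run the strategy on $f^j\in\mathcal C_{\varepsilon_j}$, where $\varepsilon_j\to0$, with common mutation vectors and with initial gradients tending to $g\ne0$. For each $n$, the pair $(\xi_n,g_{n+1})$ converges w.p.1 to that of the model started at $g$.*

*Moreover, if $\Gamma(\xi,g^+)$ is continuous and homogeneous of degree $p>0$, then $\bar E_g\Gamma$ is continuous in $g$, and*

$$|E_x\Gamma-\bar E_g\Gamma|\le o(1)|g|^p,\qquad g=f_x(x).\tag{6}$$

**PROOF:** An offspring changes the objective by $\sigma g'z+\sigma^2z'Az/2$, up to an error of at most $\varepsilon\sigma^2|z|^2/2$. It changes the gradient by $\sigma Az$, up to an error of at most $\varepsilon\sigma|z|$. In the model, w.p.1 there are no ties and $g^+\ne0$. Hence the selected indices agree for large $j$, and induction on $n$ proves the first claim. The same reasoning shows that the model depends continuously on $g$.

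For (6), rescale to $|g|=1$ and argue along convergent subsequences. Dominated convergence applies because $|\xi|+|g^+|\le K(1+\max_i|z(i)|)$. □

## 3. Convergence

**THEOREM 3.1:** *Suppose either that $A$ is singular and $1<p<\min(\alpha,2)$, or that $A$ is nonsingular and $0<p<\alpha$. For sufficiently small $\varepsilon$ and every $f\in\mathcal C_\varepsilon$, the following hold.*

1. *For every $x_0$, $\sum_nE|g_n|^p<\infty$ and $x_n\to0$ w.p.1.*
2. *For each $\delta>0$, $P(\sup_n|x_n|>\delta)\to0$ as $x_0\to0$.*
3. *If $A$ is singular and $f_{xx}\ge\mu I_d$ with $\mu>0$, then $\limsup_n n^{-1}\log|x_n|\le-c\mu$ w.p.1.*

**REMARK:** The objective itself cannot serve as a Liapunov function, since its mean tends to infinity when $\alpha<2$ (see Section 4.1). We need a function that loses $|g|^p$ per step, rather than $|g|^2$, and is insensitive to noise along $S$. We obtain it by superposing the classical Lipschitz envelopes of a convex function (Rockafellar & Wets, 1998, Chapter 9).

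**LEMMA 3.2:** *Let $1<p<2$. Let $F\ge0$ be a differentiable convex function on $S$ that vanishes only at $0$ and satisfies*

$$F(s+w)\le F(s)+F_s(s)'w+\varepsilon|w|^2/2\qquad\text{for all }s,w\in S.\tag{7}$$

*There is a convex function $\Psi\ge0$, vanishing only at $0$, with the following property. For each $s$, with $v=F_s(s)$, there is $\nu\in S$ such that*

$$\Psi(s)\le K|s||v|^{p-1},\qquad|\nu|\le K|v|^{p-1},\qquad\nu'v\ge|v|^p,\tag{8}$$

$$\Psi(s+w)\le\Psi(s)+\nu'w+K\varepsilon^{p-1}|w|^p\qquad\text{for all }w\in S.\tag{9}$$

**PROOF:** For $t>0$ put

$$F^t(s)=\min_{\tilde s\in S}\{F(\tilde s)+t|s-\tilde s|\}.$$

This function is convex and $t$-Lipschitz, and it vanishes only at $0$. It satisfies $F^t(s)\le\min(t|s|,F(s))\le|s|\min(t,|v|)$.

Let $s_t$ attain the minimum and set $v_t=F_s(s_t)$. If $s_t=s$, then $v_t=v$ and $|v|\le t$. Otherwise $v_t=t(s-s_t)/|s-s_t|$, and monotonicity of the gradient gives $(v-v_t)'v_t\ge0$. In both cases,

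$$|v_t|=\min(t,|v|),\qquad v_t'v\ge\min(t,|v|)^2.$$

Using the trial point $s_t+w$ in (7), and separately the Lipschitz bound, we find

$$F^t(s+w)-F^t(s)-v_t'w\le\min(\varepsilon|w|^2/2,\;2t|w|).$$

In particular, $v_t$ is the gradient of $F^t$ at $s$, so it is measurable in $t$. Define

$$\Psi(s)=\int_0^\infty t^{p-3}F^t(s)\,dt,\qquad\nu=\int_0^\infty t^{p-3}v_t\,dt.$$

Because $1<p<2$, for every $r\ge0$ we have

$$\int_0^\infty t^{p-3}\min(t,r)\,dt=Kr^{p-1},\qquad\int_0^\infty t^{p-3}\min(t,r)^2\,dt\ge r^p.$$

Integrating the preceding estimates gives (8) and (9). □

**PROOF OF THEOREM 3.1:** We construct a function $V\ge0$ such that

$$E_xV(x^+)\le V(x)-c|g|^p.\tag{10}$$

If $A$ is nonsingular, $V=h_p(g)$ has this property by (3) and (6). In Steps 1–3, let $A$ be singular.

*Step 1 (the reduced function):* Put $F(s)=\min_{y\in Y}f(y+s)$. The minimum is attained at a unique point $y(s)$, because $f$ is $b/2$-strongly convex along $Y$. The function $F$ is convex and vanishes only at $0$.

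Let $v=f_x(y(s)+s)$, which lies in $S$. For $w\in S$,

$$F(s+w)\le f(y(s)+s+w)\le F(s)+v'w+\varepsilon|w|^2/2.$$

Thus $F$ is differentiable with gradient $v$, and Lemma 3.2 applies. Strong convexity along $Y$ gives $|y-y(s)|\le2|g^Y|/b$. Since $A$ maps into $Y$,

$$|v-g^S|\le\varepsilon|y-y(s)|\le K\varepsilon|g|.\tag{11}$$

*Step 2 (the drift along $S$):* Put $\eta(g)=|\bar E_g\xi^S|$. This function is continuous and homogeneous of degree one. It vanishes when $g^S=0$, since selection in the model then ignores $z^S$.

If $g^S\ne0$, the value of a model offspring has a strictly increasing distribution function. Relative to the normal law, the density of the winner is therefore strictly decreasing in the component of $z$ along $g^S$. It does not depend on the other components in $S$. Consequently,

$$\bar E_g\xi^S=-\eta(g)\,g^S/|g^S|,\qquad\eta(g)>0.$$

We claim that

$$\nu'\bar E_g\xi^S\le-\eta(g)|g^S|^{p-1}+o(1)|g|^p.\tag{12}$$

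If $|g^S|\le\sqrt\varepsilon|g|$, then the left side and $\eta(g)|g^S|^{p-1}$ are both $o(1)|g|^p$, by (8) and (11). Otherwise those two estimates give $\nu'g^S\ge|g^S|^p-K\varepsilon|g|^p$, and division by $|g^S|$ proves (12).

*Step 3 (the Liapunov function):* Let $V(x)=h_p(g^Y)+L\Psi(s)$. Combining (2), (6), (8), (9), and (12), we obtain

$$E_xV(x^+)-V(x)\le\big[\bar E_gh_p((g^+)^Y)-h_p(g^Y)\big]-L\eta(g)|g^S|^{p-1}+(L+1)\,o(1)|g|^p.$$

On the sphere $|g|=1$, the bracket is continuous. It is negative where $g^S=0$, because $\Lambda(p)<0$. The continuous function $\eta(g)|g^S|^{p-1}$ is positive at all other points. By compactness and homogeneity, some $L$ makes the sum of the first two terms at most $-2c|g|^p$. Taking $\varepsilon$ small then gives (10).

*Step 4 (conclusion):* Summing (10) gives $\sum_nE|g_n|^p\le V(x_0)/c$. Hence $g_n\to0$ w.p.1, and (4) proves the first assertion.

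We have $V(x)\to0$ as $x\to0$. Also $\inf_{|x|>\delta}V(x)>0$, by (5) and the properties of $h_p$ and $\Psi$. The maximal inequality for nonnegative supermartingales gives the second assertion.

In the third, $\mu\le\varepsilon\le1$ and $|x|\le|g|/\mu$, so (8) gives $V\le K|g|^p/\mu$. Thus $EV(x_n)\le(1-c\mu)^nV(x_0)$. By (10), $V\ge c|g|^p\ge c\mu^p|x|^p$. The Borel–Cantelli lemma completes the proof. □

## 4. Divergence

### 4.1 Growth of Moments

**THEOREM 4.1:** *Let $p>\alpha$. There is a continuous function $\hat h$ on $\mathbb R^d$, positive away from $0$ and homogeneous of degree $p$, such that for sufficiently small $\varepsilon$ and every $f\in\mathcal C_\varepsilon$,*

$$E_x\hat h(g^+)\ge(1+c)\hat h(g).\tag{13}$$

*In particular, $E|g_n|^p\to\infty$ for every $x_0\ne0$.*

**REMARK:** The Liapunov functions in Theorem 4.1 of Yin, Rudolph, and Schwefel (1995) satisfy $|f_x|^2\le K(1+V)$. If $\alpha<2$ and $\varepsilon$ is small, then $EV(x_n)\to\infty$ for every such $V$, including $V=f$. For $1<\alpha<2$ the iterates nevertheless converge w.p.1.

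**PROOF:** Put $\hat h(g)=\max\{h_p(g^Y),L|g^S|^p\}$. Since $\Lambda(p)>0$, continuity gives $\bar E_gh_p((g^+)^Y)>h_p(g^Y)$ whenever $|g^S|/|g^Y|$ is small. For large $L$, this covers all $g\neq0$ at which the first entry attains the maximum.

At any other $g\neq0$, the model has $\hat h(g^+)\ge\hat h(g)$, because $g^S$ is conserved. The inequality is strict when all the vectors $Az(i)$ are large, which has positive probability.

Hence $\bar E_g\hat h(g^+)>\hat h(g)$ on the whole unit sphere. Compactness and (6) give (13). □

### 4.2 W.p.1 Divergence

**THEOREM 4.2:** *Let $A$ be singular and $\alpha<p<1$. For sufficiently small $\varepsilon$, every $f\in\mathcal C_\varepsilon$, and every $x_0\ne0$, we have $|x_n|\to\infty$ w.p.1. If in addition $f_{xx}\ge\mu I_d$ with $\mu>0$, then*

$$\liminf_n n^{-1}\log|x_n|\ge c\mu^p\quad\text{w.p.1}.$$

The proof rests on a lemma describing the net effect of one burst. It is proved in the appendix.

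**LEMMA 4.3:** *Let $\alpha<1$ and $0<q<1-\alpha$. For the model started at $g\in Y\setminus\{0\}$, put $T=\sum_{n\ge0}\sigma_n^2$. Let $Z$ be an independent $N(0,1)$ variable. If $\alpha=0$, then $T=\infty$ w.p.1. If $\alpha>0$, then $T<\infty$ w.p.1, and for sufficiently small $|g|$,*

$$u(g):=\bar E_g|1+\sqrt TZ|^{-q}\le1-c|g|^\alpha.$$

**PROOF OF THEOREM 4.2:** Fix $q$ as in the lemma and $\bar q\in(q,1)$. Set $u=0$ if $\alpha=0$.

For $0<\beta<1$ and $s\in S\setminus\{0\}$, projection on the direction of $s$ gives the Gaussian estimate $E|s+\sigma z^S|^{-\beta}\le K\min(|s|^{-\beta},\sigma^{-\beta})$. By (2),

$$E_x|s^+|^{-\beta}\le K\min(|s|^{-\beta},\sigma^{-\beta}).\tag{14}$$

*Step 1 (a function that vanishes far along the valley):* Let $K_0=\sup_{t\ge0}E|1+\sqrt tZ|^{-q}$. With $\hat h$ from Theorem 4.1, define

$$\Phi(w)=\min\{1-\hat h(w)+L|w|,\;K_0+1\},\qquad w\in\mathbb R^d.$$

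Since $p>\alpha$, there is a ball around $0$ on which $\hat h\le1/2$, and on which $u<1-\hat h$ at the nonzero points of $Y$. Since $p<1$, we can choose $L$ so that $\Phi=K_0+1$ outside this ball. Then $\Phi$ is continuous, and

$$\Phi(0)=1,\qquad\tfrac12\le\Phi\le K_0+1,\qquad\Phi>u\ \text{ on }Y\setminus\{0\}.\tag{15}$$

For $s\ne0$, put

$$U(x)=|s|^{-q}\Phi(g/|s|),\qquad r(x)=|g|/|s|.$$

We shall find a number of steps $N(x)$, bounded by a constant $\bar N$, such that

$$E_xU(x_{N(x)})\le\big(1-c\min(r(x),1)^p\big)U(x).\tag{16}$$

This is a state-dependent drift condition in the sense of Meyn and Tweedie (1994). By scaling, it suffices to treat $|s|=1$, so that $r=|g|$.

*Step 2 (small and large $r$):* Let $r\le1$. By (2), the $k$th moments of $|\xi|$ and $|g^+|$ are $O(r^k)$ for every $k$. Hence the event $|\xi|>1/2$ has probability $O(r^k)$ for every $k$. By Hölder's inequality and (14) with $\beta=\bar q$, this event contributes $O(r)$ to the means of $U(x^+)$ and $\hat h(g^+)$.

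On the complementary event,

$$U(x^+)\le1-\hat h(g^+)+K\big(|\xi|+|\xi|\hat h(g^+)+|g^+|\big).$$

It follows from (13) that

$$E_xU(x^+)\le1-(1+c)\hat h(g)+Kr\le U(x)-cr^p+Kr.$$

Since $p<1$, (16) holds with $N=1$ for $r\le r_-$, where $r_-$ is a small positive constant.

By (14), we also have $E_xU(x^+)\le Kr^{-q}$. As $U(x)\ge1/2$, (16) holds with $N=1$ for $r\ge r_+$, where $r_+$ is a large constant. We keep $r_-$ and $r_+$ fixed when $\varepsilon$ is decreased below.

*Step 3 (intermediate $r$):* First consider the model, with its $S$-coordinate started at $s$, for a pair in the compact set

$$\mathcal K=\{(g,s)\in Y\times S:\ r_-\le|g|\le r_+,\ |s|=1\}.$$

Selection ignores the $S$-components of the mutations. Given the sequence $(g_n)$, the increments of $s_n$ are therefore independent centered normal vectors in $S$, with variance $\sigma_n^2$ in each coordinate. The Gaussian estimate with exponent $\bar q$ shows that the variables

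$$U_N=|s_N|^{-q}\Phi(g_N/|s_N|)$$

are uniformly integrable.

If $\alpha=0$, then $T=\infty$, and the same estimate gives $\bar E_gU_N\to0$. If $\alpha>0$, then $g_N\to0$, and $s_N$ converges to a nonzero limit distributed as $s+\sqrt Tz^S$. Projecting on $s$ and using (15), we obtain in both cases

$$\lim_N\bar E_gU_N\le u(g)<\Phi(g).$$

Thus each point of $\mathcal K$ has an $N$ and a $c>0$ with $\bar E_gU_N<(1-c)\Phi(g)$.

For the actual strategy, iteration of (14) gives $E_x|s_N|^{-\bar q}\le K^N$. This supplies uniform integrability for fixed $N$. By Lemma 2.2, the last strict inequality therefore persists for all $f\in\mathcal C_\varepsilon$ and all states whose pair $(g,s)$ is near the given point, once $\varepsilon$ is small.

Finitely many such neighborhoods cover $\mathcal K$. By (5), a state with $|s|=1$ and $r_-\le r\le r_+$ has $|g^S|\le K\varepsilon$. For small $\varepsilon$ it therefore belongs to one of the neighborhoods. Let $N(x)$ be the number attached to the first of them. This completes the proof of (16).

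*Step 4 (conclusion):* W.p.1, $s_n\ne0$ for all $n\ge1$. By conditioning on $x_1$, we may assume that $s_0\ne0$. Put $n_0=0$ and $n_{j+1}=n_j+N(x_{n_j})$. By (16), $U(x_{n_j})$ is a nonnegative supermartingale, and

$$\sum_jE\big[U(x_{n_j})\min(r(x_{n_j}),1)^p\big]<\infty.\tag{17}$$

Suppose that its limit is positive. Then $|s_{n_j}|$ is bounded away from $0$ and $\infty$, and (17) forces $g_{n_j}\to0$. This contradicts (4). Hence $|s_{n_j}|\to\infty$ w.p.1.

To fill in the remaining times, note that (14) gives

$$E\Big[\sum_{n_j\le n<n_{j+1}}|s_n|^{-q}\,\Big|\,x_{n_j}\Big]\le KU(x_{n_j}).\tag{18}$$

Blocks of more than one step occur only when $r(x_{n_j})\ge r_-$. By (17) and (18), the sum of $|s_n|^{-q}$ over all these blocks is finite w.p.1. Therefore $|s_n|\to\infty$.

If $f_{xx}\ge\mu I_d$, then $r\ge\mu$, so $EU(x_{n_j})\le(1-c\mu^p)^jU(x_0)$. Time $n$ lies in a block with $j+1>n/\bar N$. Summing (18) over these $j$ gives $E|s_n|^{-q}=O(e^{-c\mu^pn})$, with an implied constant depending on $\mu$ and $x_0$. The Borel–Cantelli lemma gives the stated rate. □

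### 4.3 The Rate of Divergence

**THEOREM 4.4:** *Let $A$ be singular, $0<\alpha<1$, and $\delta>0$. For $f(x)=x'(A+\mu I_d)x/2$, with $\mu>0$ sufficiently small, and for $x_0\neq0$, we have w.p.1*

$$\mu^{\alpha+\delta}\le\liminf_n\frac{\log|x_n|}n\le\limsup_n\frac{\log|x_n|}n\le\mu^{\alpha-\delta}.$$

**PROOF:** Here $f\in\mathcal C_\mu$, and the lower bound follows from Theorem 4.2 with $p$ close to $\alpha$.

For the upper bound, take $\max(0,\alpha-\delta)<p<\alpha$. By (3), compactness, and (6),

$$E_xh_p((g^+)^Y)\le h_p(g^Y)-c|g|^p+K|g^S|^p.$$

Also $E_x|s^+|^p\le|s|^p+K|g|^p$, since $p<1$. For large $L$, the function $V=|s|^p+Lh_p(g^Y)$ therefore satisfies $E_xV(x^+)\le V(x)+K|g^S|^p$.

By (5), $|x|^p\le KV$ and $|g^S|^p\le K\mu^pV$. Thus $E|x_n|^p\le K(1+K\mu^p)^nV(x_0)$, and the Borel–Cantelli lemma applies. □

## 5. General Convex Functions

### 5.1 The Local Criterion

**THEOREM 5.1:** *Let $f$ satisfy (B), and let $\alpha$ be computed from $A=f_{xx}(0)\ne0$.*

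1. *If $A$ is singular and $\alpha>1$, or if $A$ is nonsingular and $\alpha>0$, then $P(x_n\to0)\to1$ as $x_0\to0$.*
2. *If $A$ is singular and $\alpha<1$, there is $\ell>0$ such that, for every $x_0\ne0$, w.p.1 $f(x_n)\ge\ell$ infinitely often. In particular, $P(x_n\to0)=0$.*

**PROOF:** We modify $f$ away from $0$. Choose a smooth function $\chi$ that equals $1$ for $|x|\le2$ and $0$ for $|x|\ge3$. Choose a convex $C^2$ function $\psi$ with bounded Hessian that vanishes for $|x|\le1$ and satisfies $\psi_{xx}\ge I_d$ for $2\le|x|\le3$.

Put $R(x)=f(x)-x'Ax/2$. By Taylor's theorem, the Hessian of $\chi(x/\delta)R(x)$ is bounded by a number $\omega_\delta$ that tends to zero with $\delta$. Define

$$\tilde f(x)=x'Ax/2+\chi(x/\delta)R(x)+\omega_\delta\delta^2\psi(x/\delta).$$

Its Hessian is positive semidefinite on each of the regions $|x|\le2\delta$, $2\delta\le|x|\le3\delta$, and $|x|\ge3\delta$. Also $\tilde f=f$ for $|x|\le\delta$. Hence, for any prescribed $\varepsilon$, we have $\tilde f\in\mathcal C_\varepsilon$ when $\delta$ is small.

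Let $\ell=\min_{|x|=\delta}f(x)$. By convexity, the sets $\{f<\ell\}$ and $\{\tilde f<\ell\}$ are the same bounded neighborhood $D$ of $0$, and the two functions agree there. For given mutation vectors, a transition from $D$ into $D$ for either function is also the transition for the other.

The first assertion now follows from parts 1 and 2 of Theorem 3.1, applied to $\tilde f$.

For the second, fix $k$ and note that $x_k\ne0$ w.p.1. If $x_n\in D$ for all $n\ge k$, then the strategy for $\tilde f$ started at $x_k$ remains bounded. By Theorem 4.2 this has probability zero. A union over $k$ finishes the proof. □

### 5.2 Dependence on the Gain

**THEOREM 5.2:**

1. *For every $A\ne0$, $H$, and $\lambda$, the index $\alpha$ takes every value in $(0,2]$ as $a$ varies.*
2. *Let $H(g)=|g|$ and let $A$ be an orthogonal projection of rank $m\geq 1$. Put $\rho=\min_{i\le\lambda}|e+az(i)|$, where $e$ is a unit vector and the $z(i)$ are independent standard normal vectors in $\mathbb R^m$. The equation $E\rho=1$ has a unique positive root $a^*$. We have $\alpha>1$ for $a<a^*$ and $\alpha<1$ for $a>a^*$.*

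**PROOF:** Fix $p\in(0,2]$. If $h_p$ is kept fixed and the gain is changed slightly, the ratio $\bar E_gh_p(g^+)/h_p(g)$ changes uniformly little. Iteration shows that $\Lambda(p)$ is continuous in $a$.

Comparison with the offspring that minimizes $g'z(i)$ bounds the mean value of the model's winner by $-c\sigma|g|+K\sigma^2$, with constants independent of $a$. For small $a$, therefore, $g'A^{-1}g$ contracts in mean. This gives $\Lambda(2)<0$ and hence $\Lambda(p)<0$. For large $a$, the bound $|g^+|\ge\sigma\min_i|Az(i)|-|g|$ gives $\Lambda(p)>0$. Some gain thus has $\Lambda(p)=0$, which means $\alpha=p$.

In the second assertion, $|g^+|/|g|$ has the law of $\rho$ for every $g\in Y\setminus\{0\}$, so $\Lambda(p)=\log E\rho^p$. With $t=1/a$,

$$(E\rho-1)/a=E\min_i\big(|te+z(i)|-t\big).$$

Each function $|te+z|-t$ is nonincreasing in $t$, and strictly decreasing while $e'z<-t$. The expectation is consequently strictly decreasing. It is continuous, positive at $t=0$, and tends to $E\min_ie'z(i)<0$ as $t\to\infty$. □

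**REMARK:** For $m=1$ and $\lambda=2$, let $X_1,X_2$ be independent $N(1,a^2)$ variables. Then

$$E\rho=2E|X_1|-\tfrac12\big(E|X_1+X_2|+E|X_1-X_2|\big),$$

$$E\rho^2=1+a^2-\tfrac12E|X_1+X_2|\;E|X_1-X_2|.$$

Evaluating these normal integrals gives $\alpha=2$ at $a\approx1.26$ and $\alpha=1$ at $a^*\approx1.86$.

At $a=2$, we have $1.05<E\rho<1.06$ and $P(\rho\le1/4)>0.16$. The function $t-1-\log t$ is nonnegative and exceeds $0.63$ for $t\le1/4$. Hence $E\log\rho<0.06-0.63\cdot0.16<0$, and so $0<\alpha<1$. The three claims illustrated in Section 1 now follow from the remark after Lemma 2.1 and from Theorems 5.1 and 4.2.

## 6. Concluding Remarks

Consider convex functions with a unique minimizer whose Hessian stays sufficiently close to a singular matrix $A\ne0$. Mean square bounds fail once $\alpha<2$. W.p.1 convergence persists for $\alpha>1$ and turns into escape to infinity for $\alpha<1$. The quadratic model itself remains stable for all $\alpha>0$, so it predicts the wrong behavior throughout $0<\alpha<1$.

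The neighborhoods in our theorems come from compactness. They depend on the gain and are not explicit. We have not decided the case $\alpha=1$, and we have shown that the boundary consists of a single gain only in the setting of Theorem 5.2(2). We expect the gains corresponding to $\alpha=0,1,2$ to lie close together when $A$ has many comparable positive eigenvalues, so the effect should matter most when few directions are steep. Finally, Lemma 3.2 depends on convexity, and we do not know whether $\alpha>1$ suffices at a nonconvex degenerate minimum.

## Appendix: The Effect of One Burst

We use the following theorem of Kesten (1973) and Goldie (1991, Theorem 4.1). Let $(Q_j,M_j)$ be i.i.d. pairs of positive random variables, with $\log M_1$ nonarithmetic. Suppose that for some $\kappa>0$,

$$EM_1^\kappa=1,\qquad EM_1^\kappa\log^+M_1<\infty,\qquad EQ_1^\kappa<\infty.$$

Then $T^*=\sum_{j\ge1}Q_jM_1\cdots M_{j-1}$ is finite w.p.1, and $t^\kappa P(T^*>t)$ converges to a constant $C\in(0,\infty)$ as $t\to\infty$.

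**PROOF OF LEMMA 4.3:**

*Step 1 (regeneration):* We use the splitting construction of Nummelin (1978). Let $W$ be uniform on the unit ball of $Y$. The density $k$ in Lemma 2.1 is continuous and positive. By scaling, there is $\theta\in(0,1)$ such that, for every $g\in Y\setminus\{0\}$, the law of $g^+$ dominates $\theta$ times the law of $|g|W$.

We can therefore generate the gradients with independent coins of success probability $\theta$, where a success at time $n$ sets $g_{n+1}=|g_n|W$ with a fresh copy of $W$. Let $\tau\ge0$ be the time of the first success, and put

$$M=|g_\tau|^2,\qquad Q=\sum_{n\le\tau}\sigma_n^2.$$

Then $T=Q+MT^*$, with $T^*$ independent of $(Q,M)$. The variable $T^*$ is a series of the form above, in which each $(Q_j,M_j)$ has the law of $(Q,M)$ for $g_0=W$. Each $g_n$ has a density, so $M_1$ has no atoms.

*Step 2 (moments of a cycle):* Define $\mathcal R\phi(g)=\bar E_g\phi(g^+)-\theta E\phi(|g|W)$, so that

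$$\mathcal R^n\phi(g)=\bar E_g[\phi(g_n);\,\tau\ge n].$$

Set $h_0=1$ and $\Lambda(0)=0$. Since $\Lambda(\alpha)=0$, we have $\mathcal Rh_\alpha\le(1-2c)h_\alpha$.

The uniform Gaussian bound on $k$ gives a $\bar\gamma\in(\alpha,1)$ such that, for all $\gamma\in[\alpha,\bar\gamma]$, the function $\phi=h_\alpha|\cdot|^{\gamma-\alpha}$ satisfies $\mathcal R\phi\le(1-c)\phi$. For these $\gamma$, the quantity $\bar E_g[|g_n|^\gamma;\tau\ge n]$ decays geometrically. Since $\gamma/2<1$, it follows that

$$\bar E_g\big(Q^{\gamma/2}+M^{\gamma/2}\big)\le K|g|^\gamma.\tag{19}$$

As $\Lambda(\gamma)\ge0$, we also have $h_\gamma(g)-\mathcal Rh_\gamma(g)\le\theta|g|^\gamma Eh_\gamma(W)$, with equality for $\gamma=\alpha$. Apply $\mathcal R^n$ and sum over $n$ to obtain

$$\bar E_gM^{\gamma/2}\ge\frac{h_\gamma(g)}{Eh_\gamma(W)},\qquad\text{with equality for }\gamma=\alpha.\tag{20}$$

Suppose that $\alpha=0$. Averaging (20) over $g=W$ gives $EM_1^{\gamma/2}\ge1$ for all small $\gamma>0$. Letting $\gamma\downarrow0$ and using (19) yields $0\le E\log M_1<\infty$. The nondegenerate random walk $\log(M_1\cdots M_j)$ then has upper limit $+\infty$. So does $|g_n|$, and $T=\infty$ w.p.1.

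From now on let $\alpha>0$. By (19) and (20), the Kesten–Goldie theorem applies with $\kappa=\alpha/2$. In particular, $T<\infty$ w.p.1.

*Step 3 (the sign of an integral):* Put $G(t)=1-E|1+\sqrt tZ|^{-q}$. This function is bounded, and $G(0)=0$.

It is also Lipschitz on $[0,\infty)$. To see this, write $|v|^{-q}$ as the sum of a smooth function with bounded second derivative and an integrable function supported in $[-1/2,1/2]$. The heat equation bounds the time derivative of the first contribution. For the second, the time derivative of the heat kernel is bounded at distances of at least $1/2$.

The tails $r^{-\alpha}P(r^2T^*>t)$ are bounded by $Kt^{-\alpha/2}$ and converge to $Ct^{-\alpha/2}$ as $r\downarrow0$. Since $G$ is continuous and $|G(t)|\le K\min(t,1)$,

$$\lim_{r\downarrow0}r^{-\alpha}EG(r^2T^*)=\frac{C\alpha}2\int_0^\infty G(t)t^{-1-\alpha/2}\,dt=\frac{C\alpha}2\,E|Z|^\alpha\,I,$$

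where

$$I=\int_{-\infty}^\infty\frac{1-|v|^{-q}}{|v-1|^{1+\alpha}}\,dv.$$

The second equality uses Fubini's theorem and the substitution $v=1+\sqrt tZ$. The integral $I$ converges absolutely because $0<\alpha<1$ and $q<1$.

Replacing $v$ by $1/v$ on $|v|>1$ gives

$$I=\int_{-1}^1\frac{(1-|v|^q)\,(|v|^{\alpha-1}-|v|^{-q})}{|1-v|^{1+\alpha}}\,dv.$$

This is positive, since $q<1-\alpha$. As $G$ is bounded, we conclude that

$$EG(r^2T^*)\ge cr^\alpha-Kr^{\bar\gamma}\qquad\text{for all }r\ge0.$$

*Step 4 (an arbitrary initial gradient):* Because $G$ is bounded and Lipschitz, $G(t+Q)\ge G(t)-KQ^{\bar\gamma/2}$ for all $t\ge0$. Conditioning on $(Q,M)$ and using (19) and (20), we obtain

$$1-u(g)=\bar E_gG(Q+MT^*)\ge c\,\bar E_gM^{\alpha/2}-K\,\bar E_g\big(M^{\bar\gamma/2}+Q^{\bar\gamma/2}\big)\ge c|g|^\alpha-K|g|^{\bar\gamma}.$$

Since $\bar\gamma>\alpha$, the lemma follows. □
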